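# The Critical Learning Rate of Population-Based Incremental Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Population-based incremental learning (PBIL) with a fixed learning rate can converge to a wrong point, even on linear functions. We study the worst-case probability of this event over all pseudoboolean functions that are monotone in each bit and have a single local solution.**

**For arbitrary population sizes of polynomial order, we locate the transition from success to failure within a factor 1.2. We obtain its exact constant, the exact exponent of the failure probability and the leading term of the running time in three cases: two trial vectors, strong selection, and learning rate one. For example, with two trial vectors the critical learning rate for linear functions of $\ell$ bits is $(1+o(1))\,\pi^2/(8\ell\ln\ell)$, and it is the same for all strictly monotone functions.**

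## I. Introduction

The convergence theory of PBIL [1] began with Höhfeld and Rudolph [11]. They showed that a frequency drifts in the right direction whenever one value of its bit is consistently better, and they concluded that PBIL converges to the optimum of a linear function with probability one. The drift statement is correct, but the conclusion is too strong [8; 14]. It remains to ask how likely a failure is. Rastegar [14] bounded this probability for binary tournaments. On the linear function with weights $1,2,4,\dots$, however, his bound is informative only if the learning rate is exponentially small in the dimension $\ell$.

Runtime analysis has supplied orders of magnitude, mostly for particular functions. Droste [4] and Witt [16] studied the compact genetic algorithm on linear functions. For the same algorithm on a dynamic linear function, Florescu et al. [7] placed the onset of genetic drift between step sizes of order $1/(\ell\ln\ell)$ and $1/\ell$. PBIL was analyzed on LeadingOnes in [17] and, with bounded frequencies, on LeadingOnes and BinVal in [13]. Doerr and Zheng [3] determined the time scale of genetic drift for a neutral bit. The closest result to ours is that of Doerr and Krejca [2], for learning rate one and bounded frequencies. If $\mu\ge128\,\ell\ln\ell$ out of $\lambda$ vectors are selected and $\lambda/\mu$ is large enough, they show that LeadingOnes takes $\Theta(\ell/\log(\lambda/\mu))$ generations.

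Here we treat a whole class of functions, which contains the linear functions, all functions whose bits are all consistent in the sense of [11], and LeadingOnes. To our knowledge, the results are the first thresholds and failure exponents for PBIL with exact constants. For learning rate one, for instance, the critical population size for this class is
$$\mu=(1+o(1))\,\frac{8}{\pi^2}\,\frac{\ell\ln\ell}{\log_2(\lambda/\mu)},$$
and above it the worst-case running time is $(1+o(1))\,\ell/\log_2(\lambda/\mu)$ generations. The full statement is Corollary 1. The main step is to bound the progress of one generation by isoperimetric inequalities that hold for every function in the class.

## II. Population-Based Incremental Learning

Let $f:\mathbb B^\ell\to\mathbb R$ be minimized, where $\mathbb B=\{0,1\}$. The state of PBIL is a vector $p^{(t)}\in[0,1]^\ell$ with $p_i^{(0)}=1/2$. A trial vector $s$ has independent bits with $\mathsf P\{s_i=1\}=p_i^{(t)}$. In each generation $\lambda$ independent trial vectors are sorted by function value, with ties broken by index, and the $\mu$ best determine the update
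$$p^{(t+1)}=(1-\alpha)\,p^{(t)}+\frac{\alpha}{\mu}\sum_{k=1}^{\mu}y^{(t)}_{k:\lambda}.$$
We allow all $1\le\mu<\lambda$ and $0<\alpha\le1$. The case $\mu=1$ is the one analyzed in [11], and $\alpha=1$ is the univariate marginal distribution algorithm. No artificial bounds are imposed on the frequencies.

Given $x^*\in\mathbb B^\ell$, call a one-bit change a *correction* if it reduces the Hamming distance to $x^*$. We consider three classes $\mathcal L\subset\mathcal M\subset\mathcal U$.

- $\mathcal L$ consists of the linear functions with nonzero weights.
- $f\in\mathcal M$ if, for some $x^*$, every correction strictly decreases $f$.
- $f\in\mathcal U$ if, for some $x^*$, no correction increases $f$ and every $x\ne x^*$ has a correction that strictly decreases $f$.

By complementing bits we may assume $x^*=(1,\dots,1)$. The hard instances will be LeadingOnes and BinVal,
$$\mathrm{LO}(x)=-\sum_{i=1}^\ell\prod_{j\le i}x_j,\qquad \mathrm{BV}(x)=-\sum_{i=1}^\ell2^{\ell-i}x_i ,$$
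which belong to $\mathcal U$ and $\mathcal L$ respectively.

Let $\operatorname{fail}(f)$ be the probability that $p^{(t)}$ does not converge to $x^*$. Put
$$a_\alpha=-\alpha\sum_{k\ge0}\ln\Bigl(1-\tfrac12(1-\alpha)^k\Bigr)=\sum_{j\ge1}\frac{1}{j\,2^j\sum_{k=0}^{j-1}(1-\alpha)^k}.$$
This number increases with $\alpha$ from $\sum_j j^{-2}2^{-j}=0.582\ldots$ to $a_1=\ln2=0.693\ldots$ The probability that no trial vector ever has a 1 at a given position is
$$\prod_{k\ge0}\Bigl(1-\tfrac12(1-\alpha)^k\Bigr)^\lambda=e^{-\lambda a_\alpha/\alpha}>0 .$$
Hence $\operatorname{fail}(f)$ is always positive. The expectations considered in [11] are strictly monotone, but their limits are not on the boundary.

Our results are expressed through
$$h=\sum_{k=\mu+1}^{\lambda}\frac1k,\qquad \sigma^2=\frac{\alpha^2}{\mu},\qquad K=\frac{\pi^2\mu h}{8\alpha\ell},\qquad T=\frac{c\,\ell}{\alpha h},$$
where $c$ is specified in each statement. Note that
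$$K/c=\pi^2/(8\sigma^2T).\tag{1}$$
Asymptotic statements refer to $\ell\to\infty$ and are uniform in $f$. The parameters may depend on $\ell$. We always assume $\lambda/\mu\le\ell^{O(1)}$, so that $h\le\ln(\lambda/\mu)=O(\ln\ell)$. For the lower bounds on $\operatorname{fail}(f)$ we also assume
$$\lambda\le\ell^{O(1)},\qquad 1/\alpha\le\ell^{O(1)},\qquad \mu/\alpha\ge\ln^2\ell .\tag{2}$$

## III. Theoretical Analysis

We begin with a single generation and write $p$ and $p'$ for the old and the new state. Let $q_i=1-p_i$ and $L=\sum_i\ln(1/p_i)$, so that $\mathsf P\{s=x^*\}=e^{-L}$ and $\sum_iq_i\le L$. With $e_i$ the $i$-th unit vector and $\bar e_i$ its complement, define
$$I_i(g)=\mathsf E[\,g(s\vee e_i)-g(s\wedge\bar e_i)\,].$$
The selected vectors are dependent, but a standard conditioning on an order statistic removes the dependence.

**Theorem 1** *Let $f\in\mathcal U$. A generation can be realized together with a random variable $V\in(0,1)$ having the following properties.*

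*(a) $R=\ln(1/V)$ is distributed as $\sum_{k=\mu+1}^\lambda E_k/k$, with independent standard exponential variables $E_k$. In particular $\mathsf E[R]=h$ and $\operatorname{Var}[R]\le1/\mu$.*

*(b) Given $V=v$, choose the value $\bar f$ for which the probabilities $v_A,v_B$ of $A=\{f<\bar f\}$ and $B=\{f\le\bar f\}$ satisfy $v_A<v\le v_B$. Write $v=(1-\vartheta)v_A+\vartheta v_B$ and $g=(1-\vartheta)1_A+\vartheta1_B$. Then the selected vectors, listed in random order, are independent with law $g(x)\mathsf P\{s=x\}/v$.*

*(c) We have*
$$p_i'=p_i+\alpha\Delta_i+\alpha\xi_i,\qquad \Delta_i=p_iq_iI_i(g)/v\in[0,q_i],\tag{3}$$
*where, given $V$, the variable $\xi_i$ is the centered mean of $\mu$ independent Bernoulli variables with parameter $r_i=p_i+\Delta_i$.*

**Proof:** Breaking ties by independent uniform labels in $(0,1)$ does not change the law of the update. To a trial vector $x$ with label $\omega$ assign
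$$U=\mathsf P\{f(s)<f(x)\}+\omega\,\mathsf P\{f(s)=f(x)\}.$$
The $\lambda$ values of $U$ are independent and uniform, and the $\mu$ smallest are selected. Let $V$ be the next smallest. Part (a) is the usual representation of exponential order statistics. Given $V=v$, the selected vectors are independent samples conditioned on $U<v$, and $\mathsf P\{U<v\mid s=x\}=g(x)$. This is (b). Finally, a selected bit equals 1 with probability
$$r_i=p_i\,\mathsf E[g(s\vee e_i)]/v=p_i+p_iq_iI_i(g)/v,\tag{4}$$
and $I_i(g)\ge0$ because $g$ is increasing. □

As an illustration take $f=\mathrm{LO}$ and $P_i=p_1\cdots p_i$. If $0<P_i<v\le P_{i-1}$, then
$$r_j=1\quad(j<i),\qquad r_i=P_i/v,\qquad r_j=p_j\quad(j>i).\tag{5}$$
Thus $\prod_j(r_j/p_j)=1/v$. The first part of the next theorem says that no function in $\mathcal U$ gives a smaller product.

**Theorem 2** *Let $f\in\mathcal U$, $\ell\ge2$, $p\in[\delta,1]^\ell$ with $\delta>0$, and $M=\min\{R,L\}$. Then*
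$$\sum_i\ln(1+\Delta_i/p_i)\ge M.\tag{6}$$
*Moreover, $D=\sum_{i:\,q_i>0}(\Delta_i/q_i)\ln(1/p_i)$ satisfies*
$$D+\ln(1+D/\delta)\ge M.\tag{7}$$

**Proof:** If $A$ is empty, then $B=\{x^*\}$ and $\Delta_i=q_i$, so both sums equal $L$. Otherwise $x^*\in A$, and by the definition of $\mathcal U$ every $x\in B$ has an index $i$ with $x\vee e_i\in A$.

Put $g_i(x)=g(x\vee e_i)\ge g(x)$. Wherever $g(x)>0$, one of the $g_i(x)$ equals 1. Hence $\prod_ig_i\ge g^{\ell-1}$. Finner's form of the Loomis–Whitney inequality [5] states that, under a product measure, nonnegative functions $g_i$ not depending on coordinate $i$ satisfy
$$\mathsf E\Bigl[\prod_ig_i^{1/(\ell-1)}\Bigr]\le\prod_i\mathsf E[g_i]^{1/(\ell-1)}.$$
Together with (4) this gives $v^{\ell-1}\le\prod_i(v\,r_i/p_i)$, which proves (6).

For (7) let $\mathcal I(g)=\sum_ip_i\ln(1/p_i)I_i(g)$, so that $\mathcal I(g)=vD$. Every increasing set $S$ of probability $v_S$ satisfies
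$$\mathcal I(1_S)\ge v_S\ln(1/v_S).\tag{8}$$
This is the biased edge-isoperimetric inequality. It is given for equal $p_i$ in [12], and the usual induction on the dimension covers unequal $p_i$. Indeed, suppose the sections of $S$ along a coordinate with frequency $p=1-q$ have probabilities $ux\le u$. The inductive step requires
$$p(1-x)\ln(1/p)-qx\ln x+(p+qx)\ln(p+qx)\ge0\qquad(0\le x\le1).$$
The left side vanishes at both endpoints and has second derivative $-q/x+q^2/(p+qx)\le0$, so the step holds.

Applying (8) to $A$ and $B$ gives $D\ge\ln(1/v_B)=R-\ln(v_B/v)$. On the other hand, $q_iI_i(1_A)=\mathsf P\{s\notin A,\ s\vee e_i\in A\}$, and these events cover $B\setminus A$. Since $p_i\ln(1/p_i)\ge\delta q_i$,
$$vD\ge(1-\vartheta)\,\delta\,(v_B-v_A)=\delta\,(v_B-v).$$
So $v_B/v\le1+D/\delta$, and (7) follows. □

For two trial vectors there are sharp inequalities for the drift averaged over $V$. Let $X,Y$ be independent trial vectors, and put
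$$S(x,y)=\operatorname{sign}(f(y)-f(x)),\qquad \gamma_i=\mathsf E[\,S(X\vee e_i,Y\wedge\bar e_i)\,].$$

**Theorem 3** *Let $\lambda=2$ and $f\in\mathcal U$. Then $\mathsf E[\Delta_i]=p_iq_i\gamma_i$ and*
$$\sum_i(1-p_i^2)\gamma_i\ge1-e^{-2L},$$
*with equality for $\mathrm{LO}$. If $f\in\mathcal M$, then*
$$\sum_i2p_iq_i\gamma_i\ge1-\prod_i(1-2p_iq_i),$$
*with equality for $\mathrm{BV}$.*

**Proof:** Write $S=S(X,Y)$. Given $X,Y$, the selected vector has mean $\frac12(X+Y)+\frac12S\,(X-Y)$. This yields the formula for $\mathsf E[\Delta_i]$.

Let $S_i$ be the value of $S$ after exchanging $X_i$ and $Y_i$, and let $d_i=|S-S_i|/2$. By monotonicity, $\mathsf E[d_i]=2p_iq_i\gamma_i$. Condition on the set $J$ of positions where $X$ and $Y$ differ and on their common bits. Then the restriction of $X$ to $J$ is uniform, and $S$ is an odd function of it. The Poincaré inequality on the uniform cube bounds the variance of $S$ by the mean of $\sum_id_i^2$. Therefore $\mathsf P\{S\ne0\}\le\sum_i\mathsf E[d_i^2]$.

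Next, $d_i-d_i^2$ equals $1/4$ if exactly one of $S,S_i$ vanishes, and 0 otherwise. The exchange preserves the law of $(X,Y)$, so
$$\sum_i2p_iq_i\gamma_i\ge\mathsf P\{S\ne0\}+\frac12\sum_i\mathsf P\{S=0,\ S_i\ne0\}.\tag{9}$$
If $f\in\mathcal M$, two distinct tied vectors differ in at least two positions, and an exchange at any of these breaks the tie. The right side of (9) is then at least $\mathsf P\{X\ne Y\}$, which is the second inequality.

For $f\in\mathcal U$ let $F_i=\{S=0,\ f(X\vee e_i)<f(X)\}$. By the symmetry between $X$ and $Y$,
$$\tfrac12\mathsf P\{S=0,\ S_i\ne0\}\ge\mathsf P\{F_i,\ Y_i=1\}.$$
By antisymmetry of $S$ and monotonicity,
$$q_i^2\gamma_i=\mathsf E\bigl[1_{\{X_i=Y_i=0\}}\,(S(X\vee e_i,Y)-S)\bigr]\ge\mathsf P\{F_i,\ Y_i=0\}.$$
The $F_i$ cover $\{S=0,\ X\ne x^*\}$. Since $2p_iq_i+q_i^2=1-p_i^2$, combining these bounds with (9) gives $\sum_i(1-p_i^2)\gamma_i\ge1-\mathsf P\{X=Y=x^*\}$.

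Finally, $\gamma_i=\prod_{j<i}p_j^2$ for LO and $\gamma_i=\prod_{j<i}(1-2p_jq_j)$ for BV. In both cases the sum telescopes. □

**Remark:** *The second inequality is a quantitative form of the observation in [7] that BinVal comparisons give the weakest signal among monotone functions.*

To add up the progress over many generations we use four potentials, in the spirit of Haldane's cost of selection [9]. With $q=1-p$, they are
$$\varphi_1=\ln\frac1p,\qquad \varphi_2=-\alpha\sum_{k\ge0}\ln\bigl(1-(1-\alpha)^kq\bigr),\qquad \varphi_3=\frac12\Bigl(q+\ln\frac1p\Bigr),\qquad \varphi_4=q .$$
Each vanishes at $p=1$ and satisfies $1\le-\varphi'\le1/p$ and $0\le\varphi''\le1/p^2$. For $0<p<1$ and $0\le\Delta\le q$,
$$\frac\Delta q\ln\frac1p\;\le\;\frac{\varphi_2(p)-\varphi_2(p+\alpha\Delta)}\alpha\;\le\;\ln\Bigl(1+\frac\Delta p\Bigr)\;\le\;\frac{\varphi_1(p)-\varphi_1(p+\alpha\Delta)}\alpha .\tag{10}$$
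To see this, put $x=\Delta/q$ and $u_k=\alpha(1-\alpha)^kq/(1-(1-\alpha)^kq)$. The second expression is $\ln\prod_k(1+xu_k)$. The product equals 1 at $x=0$ and telescopes to $1/p$ at $x=1$. Its logarithm is concave in $x$, while the product itself is convex. This gives the first two inequalities. The third is concavity of the logarithm.

Given $\delta\in(0,1/2]$, we *truncate* a potential $\varphi$ by replacing it on $[0,\delta]$ with its tangent at $\delta$. The truncated potential is convex, $1\le-\varphi'\le1/\delta$, and $\varphi'$ is $\delta^{-2}$-Lipschitz. The difference $\varphi(p)-\varphi(p+\alpha\Delta)$ is unchanged if $p\ge\delta$ and can only decrease otherwise. Define the total potential and the *gain* by
$$\Psi=\sum_i\varphi(p_i),\qquad \Gamma=\frac1\alpha\sum_i\bigl(\varphi(p_i)-\varphi(p_i+\alpha\Delta_i)\bigr)\ \ge\ \sum_i\Delta_i .$$
The upper bounds cover four cases. In each, $c=\varphi(1/2)$.

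| Case | Class | Parameters | $\varphi$ | $c$ |
|---|---|---|---|---|
| 1 | $\mathcal U$ | arbitrary | $\varphi_1$ | $\ln2$ |
| 2 | $\mathcal U$ | $\lambda/\mu\to\infty$ | $\varphi_2$ | $a_\alpha$ |
| 3 | $\mathcal U$ | $\lambda=2$ | $\varphi_3$ | $\frac14+\frac12\ln2$ |
| 4 | $\mathcal M$ | $\lambda=2$ | $\varphi_4$ | $\frac12$ |

We need two estimates for the centered mean $\xi$ of $\mu$ independent Bernoulli variables with parameter $r$:
$$\ln\mathsf E[e^{z\xi}]\le r(1-r)\frac{z^2}{2\mu}e^{|z|/\mu}\quad(z\in\mathbb R),\qquad \ln\mathsf E[e^{z\xi^2}]\le r(1-r)\frac{9z}\mu\quad(0\le z\le\mu/4).\tag{11}$$
The first follows from Taylor's formula. For the second, let $H=\mu\xi$, let $H'$ be this sum without its last term, and let $\psi(x)=xe^{x^2/(4\mu)}$. Since $\psi'(x)\le e^{3x^2/(4\mu)}$,
$$\mathsf E[H\psi(H)]=\mu r(1-r)\,\mathsf E[\psi(H'+1-r)-\psi(H'-r)]\le\mu r(1-r)\,e^{3/2}\,\mathsf E[e^{3H'^2/(2\mu)}].$$
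Averaging Hoeffding's bound $\mathsf E[e^{uH'}]\le e^{\mu u^2/8}$ over a centered normal $u$ of variance $3/\mu$ shows that the last expectation is at most 2. Now use $2e^{3/2}<9$ and $e^x\le1+xe^x$.

The next theorem bounds the time during which the frequencies are exposed to sampling noise. Let $L_t,\Psi_t$ be the values at time $t$, and put
$$\tau=\inf\{t:\min_ip_i^{(t)}<\delta\},\qquad w_t=\min\{1,4L_t\},\qquad W=\sum_{t<\tau}w_t .$$
Below, $C$ denotes constants depending only on the fixed numbers $\delta$ and $\eta$.

**Theorem 4** *Fix $\delta\in(0,1/2)$ and $\eta\in(0,1/3)$, and let $K\to\infty$. In each of the four cases,*
$$\mathsf P\{W>(1+4\eta)T\}\le\exp\bigl(-\Omega(K\ell^{1/8})\bigr).$$

**Proof:** Set $N=\ell^{1/8}$, $\rho=\min\{1,L/N\}$, $\theta=h\ell^{-7/4}$ and $\Theta=\mu\theta$. In the first two steps fix a state $p\in[\delta,1]^\ell$. All error terms are uniform in $p$ and $V$.

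*Step 1: the noise.* By (3) and Taylor's formula,
$$\frac{\Psi'-\Psi}\alpha\le-\Gamma+\sum_i\varphi'(p_i+\alpha\Delta_i)\,\xi_i+\frac\alpha{\delta^2}\sum_i\xi_i^2 .\tag{12}$$
Call the last two terms $Z_1$ and $Z_2$, and condition on $V$. Then $Z_1$ is the centered mean of $\mu$ independent copies of $Z(y)$, where $y$ is a selected vector and
$$Z(x)=\sum_i\varphi'(p_i+\alpha\Delta_i)(x_i-p_i).$$
We have $|Z|\le\ell/\delta$ and $-\mathsf E[Z(y)]\le\Gamma/\delta$.

By Harris' inequality [10], an increasing and a decreasing function are nonpositively correlated under a product measure. Applied to $g$ and the positive part $Z^+$, it gives
$$\mathsf E[Z^+(y)]\le\mathsf E[Z^+(s)]\le\delta^{-1}\min\Bigl\{\sqrt\ell,\sum_iq_i\Bigr\}\le\delta^{-1}\sqrt\ell\,\rho .$$
Consequently $\operatorname{Var}[Z(y)]\le(\ell/\delta)\,\mathsf E|Z(y)|\le C\ell(\sqrt\ell\,\rho+\Gamma)$. As $\theta\ell\to0$,
$$\ln\mathsf E[e^{2\Theta Z_1}\mid V]\le4\mu\theta^2\operatorname{Var}[Z(y)]\le o(1)\,\Theta\,(h\rho+\Gamma).$$
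Hölder's inequality with $\ell$ equal exponents and (11) give
$$\ln\mathsf E[e^{2\Theta Z_2}\mid V]\le C\,\Theta\,\frac\alpha\mu\sum_iq_i\le C\,\Theta\,\frac{\alpha\ell}\mu\,\rho=o(1)\,\Theta h\rho ,$$
where the last step uses $K\to\infty$. By (12) and Cauchy–Schwarz,
$$\ln\mathsf E[e^{\Theta(\Psi'-\Psi)/\alpha}\mid V]\le-(1-o(1))\,\Theta\Gamma+o(1)\,\Theta h\rho .\tag{13}$$

*Step 2: the gain.* In the representation of Theorem 1(a),
$$M=\min\{R,L\}\ge\sum_{k=\mu+1}^\lambda\frac{\min\{E_k,L/h\}}k .$$
For $u,x\ge0$,
$$\mathsf E[e^{-u\min\{E_k,x\}}]=1-\frac u{1+u}\bigl(1-e^{-(1+u)x}\bigr)\le\exp\Bigl(-\frac{u(1-e^{-x})}{1+u}\Bigr).$$
Also $1-e^{-L/h}\ge(1-e^{-N/h})\rho$, with $N/h\to\infty$. Since $\Theta/k\le\theta\to0$, it follows that
$$\ln\mathsf E[e^{-z\Theta M}]\le-(1-o(1))\,z\Theta h\rho\qquad(0\le z\le1).\tag{14}$$
In every case $\Gamma\ge\sum_i\Delta_i\ge\delta M$ by (6). So (13) and (14) yield, for large $\ell$,
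$$\ln\mathsf E[e^{\Theta(\Psi'-\Psi)/\alpha}]\le-\tfrac12\delta\,\Theta h\rho .\tag{15}$$
If $L>N$, we claim the sharper bound
$$\ln\mathsf E[e^{\Theta(\Psi'-\Psi)/\alpha}]\le-(1-\eta)\,\Theta h .\tag{16}$$

In case 1, $\Gamma\ge M$ by (6) and (10), and (14) applies.

In case 2, $h\to\infty$ and $\ln(1+D/\delta)\le D/h+\ln(h/\delta)$. So (7) and (10) give $\Gamma\ge D\ge(1-1/h)M-\ln(h/\delta)$, and (14) applies again.

In cases 3 and 4, $\mu=1$, $h=1/2$, and $K\to\infty$ forces $\alpha\to0$. Hence $\Gamma\ge(1-o(1))\sum_i|\varphi'(p_i)|\Delta_i$. We have $|\varphi_3'|=(1+p)/(2p)$, $|\varphi_4'|=1$ and $\prod_i(1-2p_iq_i)\le e^{-2\delta^2L}$. Theorem 3 therefore gives $\mathsf E[\Gamma]\ge(1-o(1))h$. Since $0\le\Theta\Gamma\le\theta\ell/\delta\to0$, averaging the exponential of (13) proves (16).

*Step 3: summation.* We use the maximal inequality for nonnegative supermartingales. Let $\nu$ be the first time with $L_t\le N$. By (16), the process $\exp(\Theta\Psi_t/\alpha+(1-\eta)\Theta ht)$, stopped at $\min\{\nu,\tau\}$, is a supermartingale. Its initial value is $e^{\Theta hT}$, and $\Psi_t\ge0$. Hence
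$$\mathsf P\{\min\{\nu,\tau\}>(1+3\eta)T\}\le e^{-\eta\Theta hT}.$$
If $\nu<\tau$, then $\Psi_\nu\le L_\nu\le N$. The same argument from time $\nu$, now with (15), gives
$$\mathsf P\Bigl\{\sum_{\nu\le t<\tau}\rho_t>\frac{\eta T}{4N}\Bigr\}\le\exp\Bigl(\frac{\Theta N}\alpha-\frac{\delta\eta\,\Theta hT}{8N}\Bigr).$$
Here $hT=c\ell/\alpha$, $N^2=o(\ell)$ and $\Theta hT=(8c/\pi^2)K\ell^{1/4}$. Both probabilities are therefore of the asserted size. Since $w_t\le\min\{1,4N\rho_t\}$, the theorem follows. □

It remains to bound the probability that a frequency gets close to 0 within this time. To obtain the exact constant we measure distance by Fisher's angular transformation $2\arcsin\sqrt p$ [6].

**Theorem 5** *Fix $\varepsilon\in(0,1)$. In each of the four cases and for large $\ell$, the following holds with probability at least*
$$1-\ell\,e^{-(1-\varepsilon)K/c}:$$
*$p^{(t)}\to x^*$, and $\mathsf P\{s=x^*\}>3/4$ in all but at most $(1+\varepsilon)T$ generations.*

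**Proof:** As $c\ge1/2$, there is nothing to prove unless $K\ge\frac12\ln\ell$. So let $K\to\infty$, and fix small $\delta$ and $\eta\le\varepsilon/4$. If $\tau=\infty$ and $W\le(1+4\eta)T$, then $L_t\to0$, and $L_t\ge1/4$ holds at most $W$ times. Both assertions follow in this event.

Define $G$ on $[0,1]$ by $G'(p)=(\tilde p(1-\tilde p))^{-1/2}$, where $\tilde p$ is the point of $[\delta,1/2]$ nearest to $p$. Then $G'$ is nonincreasing and Lipschitz, and $2\le G'\le C$. Put
$$\Lambda=G(1/2)-G(\delta)=\frac\pi2-2\arcsin\sqrt\delta,\qquad \kappa=\frac{\Lambda}{\sigma^2T}.$$
We have $\kappa\to\infty$ by (1), and $\kappa\alpha/\mu=\Lambda h/(c\ell)\to0$.

Consider a coordinate at a time $t<\tau$ and drop its index. By (3),
$$G(p')-G(p)\ge2\alpha\Delta+\alpha G'(p+\alpha\Delta)\,\xi-C\alpha^2\xi^2 .$$
Apply Hölder's inequality with exponents $1+\eta$ and $1+1/\eta$, and then (11). The quadratic term contributes at most $C\kappa\sigma^2r(1-r)$, which is of lower order because $\kappa\to\infty$. For large $\ell$ we obtain
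$$\ln\mathsf E[e^{-\kappa(G(p')-G(p))}\mid V]\le-2\kappa\alpha\Delta+\tfrac12(1+2\eta)\,\kappa^2\sigma^2G'(p)^2\,r(1-r).$$
Now $r(1-r)\le pq+\Delta$. The part proportional to $\Delta$ is absorbed by $-2\kappa\alpha\Delta$, since $\kappa\alpha/\mu\to0$. Furthermore $G'(p)^2pq\le w_t$. Indeed, both sides equal 1 if $p\le1/2$, and otherwise the left side is $4pq\le\min\{1,4L_t\}$.

Consequently, for each $i$,
$$\exp\Bigl(\kappa\bigl(G(1/2)-G(p_i^{(t)})\bigr)-\tfrac12(1+2\eta)\kappa^2\sigma^2\sum_{n<t}w_n\Bigr),$$
stopped at $\tau$, is a supermartingale starting at 1. The maximal inequality and a union bound over $i$ give
$$\mathsf P\{\tau<\infty,\ W\le(1+4\eta)T\}\le\ell\exp\Bigl(-\bigl(2-(1+2\eta)(1+4\eta)\bigr)\frac{\Lambda^2}{2\sigma^2T}\Bigr).$$
By (1), this is at most $\ell e^{-(1-\varepsilon/2)K/c}$ if $\delta$ and $\eta$ are small enough. Adding the probability in Theorem 4 completes the proof. □

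**Remark:** *No lower bound on $\alpha$ was used, and the estimates are uniform in $\alpha$. A function of few variables can be padded with extra bits that only break ties, which leaves the law of the original frequencies unchanged. Thus $\operatorname{fail}(f)\le e^{-\Omega(1/\alpha)}$ as $\alpha\to0$, for every fixed $f\in\mathcal U$ and fixed $\mu<\lambda$.*

We turn to lower bounds. The idea that the last bits stay neutral while the first are being optimized is familiar from [2; 16]. We need the exact length of this phase and the exact exponent for losing a bit during it.

**Theorem 6** *Truncate the potentials at $\delta=1/2$, and let $p\in[0,1]^\ell$ be arbitrary.*

*(a) For $\mathrm{LO}$ and $\varphi_2$, we have $\Gamma\le R$.*

*(b) For $\mathrm{BV}$ and $\varphi_2$, we have $\Gamma\le R+6$.*

*(c) If $\lambda=2$, then $\mathsf E[\Gamma]\le1/2$ for $\mathrm{LO}$ with $\varphi_3$ and for $\mathrm{BV}$ with $\varphi_4$.*

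**Proof:** A coordinate with $p_j=0$ contributes nothing to $\Gamma$. For $\varphi_2$, any other coordinate contributes at most $2\Delta_j$ and, by (10), at most $\ln(r_j/p_j)$.

(a) If $v\le P_\ell$, then $\Gamma\le L\le R$. Otherwise $P_i<v\le P_{i-1}$ for some $i$. If $P_i>0$, use (5). If $P_i=0$, only the coordinates $j<i$ contribute, and $\Gamma\le\ln(1/P_{i-1})\le R$.

(b) The set $B\setminus A$ is a single point $\bar x$. Let $Q_j$ be the probability that $s$ agrees with $\bar x$ in the first $j$ bits. Bit $j$ affects $g$ only if the earlier bits agree with $\bar x$, so
$$v\Delta_j\le p_jq_jQ_{j-1}\le Q_{j-1}-Q_j .$$
The indices with $\bar x_j=0$ have $\sum\Delta_j\le\sum p_jQ_{j-1}/v=v_A/v\le1$. Among the indices with $Q_j<v$, the first has $\Delta_j\le1$, and the others have $\sum\Delta_j\le1$ by telescoping. Together these indices contribute at most 6. All remaining indices have $\bar x_j=1$ and $Q_j\ge v$. The product of their $p_j$ is at least $v$, so they contribute at most $R$.

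(c) Convexity gives $\Gamma\le\sum_j|\varphi'(p_j)|\Delta_j$. Now use the equality cases of Theorem 3. □

A *neutral frequency* is a process with $x_0=1/2$ and $x_{n+1}=(1-\alpha)x_n+\alpha\bar b_n$, where $\bar b_n$ is the mean of $\mu$ independent Bernoulli variables with parameter $x_n$.

**Theorem 7** *Let $\alpha t\to\infty$ and $\sigma^2t\to0$. For fixed $\eta\in(0,1/3)$, a neutral frequency eventually satisfies*
$$\mathsf P\{x_t\le e^{-\eta\alpha t}\}\ge\exp\Bigl(-(1+O(\eta))\frac{\pi^2}{8\sigma^2t}\Bigr),$$
*with an absolute constant in $O(\eta)$.*

**Proof:** We change the measure. Define a concave function $G$ by $G(0)=0$ and
$$G'(x)=\begin{cases}2/\sqrt{x(1-x)},&0<x<\delta,\\ 1/\sqrt{x(1-x)},&\delta\le x\le1/2,\\ 2,&x>1/2.\end{cases}$$
Choose $\delta$ so small that $G(1/2)\le(1+\eta)\pi/2$ and $(1-4\delta^2)^{-1}\le1+\eta$. Put $\beta=(1+4\eta)\pi/(2\alpha t)$, which tends to 0. Let $u(x)=\min\{x,\beta/G'(x)\}$ for $0<x\le1/2+\delta$, and $u(x)=0$ otherwise. Under the measure $\mathsf Q$, draw the bits with parameter $x_n-u(x_n)$ instead of $x_n$.

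For small $\beta$, the set where $u(x)=x$ is an interval $[0,x_\beta]\subset[0,\delta)$. Once the process is there, it is multiplied by $1-\alpha$ in every step under $\mathsf Q$. Let $\zeta$ be the exit time from $(x_\beta,1/2+\delta]$. Before $\zeta$, concavity shows that $G(x_n)$ decreases by at least $\alpha\beta$ per step in expectation. Hence $\mathsf E_{\mathsf Q}[\zeta]\le t(1+\eta)/(1+4\eta)$, and
$$\mathsf Q\{\zeta>(1-\eta)t\}\le\frac{1+\eta}{(1+4\eta)(1-\eta)}<1 .$$
The drift is nonpositive. By Kolmogorov's inequality, the $\mathsf Q$-probability of exceeding $1/2+\delta$ by time $t$ is at most $\sigma^2t/(4\delta^2)=o(1)$. So the event $F=\{x_t\le e^{-\eta\alpha t}\}$ has $\mathsf Q$-probability bounded away from 0.

The likelihood ratio of one bit is $1+\chi$, where $\mathsf E[\chi]=0$ and $\mathsf E[\chi^2]=u(x)^2/(x(1-x))$. If $u(x)=0$, then $\chi=0$. For $x<\delta$ we use $\mathsf E[\chi^2]\le\beta^2/4$ and $(1+\chi)^{1+\eta}\le1+(1+\eta)\chi+\eta\chi^2$. For $\delta\le x\le1/2+\delta$ we use $\mathsf E[\chi^2]\le(1+\eta)\beta^2$, $|\chi|\le C\beta$ and Taylor's formula. In all cases, eventually,
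$$\mathsf E[(1+\chi)^{1+\eta}]\le\exp\bigl(\eta(1+\eta)^3\beta^2/2\bigr).$$
Multiply these conditional bounds over the $\mu t$ bits. Hölder's inequality then gives
$$\mathsf P(F)\ge\mathsf Q(F)^{1+1/\eta}\exp\bigl(-(1+\eta)^3\mu t\beta^2/2\bigr).$$
Since $\mu t\beta^2/2=(1+4\eta)^2\pi^2/(8\sigma^2t)\to\infty$, the first factor can be absorbed in the exponent. □

**Theorem 8** *Assume (2), and let $(f,c)$ be $(\mathrm{LO},a_\alpha)$ or $(\mathrm{BV},a_\alpha h/(h+6))$. If $\lambda=2$, it may also be $(\mathrm{LO},\frac14+\frac12\ln2)$ or $(\mathrm{BV},\frac12)$. For every fixed $\varepsilon\in(0,1)$,*
$$\operatorname{fail}(f)\ge(1-o(1))\min\bigl\{1,\ \ell^{1-\varepsilon}e^{-(1+\varepsilon)K/c}\bigr\}.$$
*If $K/c\ge\ln\ell$, then with probability $1-o(1)$ the optimum is not sampled in the first $(1-\varepsilon)T$ generations.*

**Proof:** Use the corresponding potential from Theorem 6. Let $\bar\Gamma$ be $R$, $R+6$ or $\Gamma$ in parts (a), (b) and (c) respectively. Let $d=h+6$ in part (b) and $d=h$ otherwise. In every state,
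$$\Gamma\le\bar\Gamma,\qquad \mathsf E[\bar\Gamma]\le d,\qquad \operatorname{Var}[\bar\Gamma]\le4\ell^2/\mu,$$
and $\alpha dT=\varphi(1/2)\ell$. Fix $\eta$ small compared with $\varepsilon$, and set
$$t=\Bigl\lfloor\min\Bigl\{(1-2\eta)T,\ \frac1{\sigma^2\sqrt{\ln\ell}}\Bigr\}\Bigr\rfloor .$$
By (2), $t\le\ell^{O(1)}$, $\sigma^2t\to0$ and $\alpha t/\ln\ell\to\infty$.

Call the first $m=\ell-\lceil\eta\ell\rceil$ bits the prefix. Consider a modified process that ranks trial vectors by LO or BV of the prefix alone. Its last $\lceil\eta\ell\rceil$ frequencies are neutral, independent of one another, and independent of everything that happens in the prefix. When driven by the same random numbers, the true and the modified process agree as long as no two trial vectors of one generation share their prefix.

We show that such a collision is unlikely up to time $t$. Let $\Psi_n$ be the potential of the prefix in the modified process. By convexity,
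$$\Psi_{n+1}\ge\Psi_n-\alpha\bar\Gamma+\alpha\sum_{i\le m}\varphi'(p_i+\alpha\Delta_i)\,\xi_i .$$
So $\Psi_n$ is at least $m\varphi(1/2)-\alpha dn$ plus a martingale whose increments have variance $O(\ell^2\sigma^2)$. By Kolmogorov's inequality this martingale is $o(\ell)$ up to time $t$, with probability $1-o(1)$. Then $\Psi_n\ge\eta\ell/3$, and hence $\sum_{i\le m}q_i\ge\eta\ell/6$, for all $n\le t$.

By (3) and the same inequality, a given frequency falls below $1/4$ by time $t$ with probability at most $4\sigma^2t$. So with probability $1-o(1)$ only $o(\ell)$ frequencies do so, and $\sum_{i\le m}p_iq_i\ge\eta\ell/25$ throughout. Two prefixes coincide with probability at most $\exp(-2\sum_{i\le m}p_iq_i)$. A collision by time $t$ therefore has probability at most
$$o(1)+(t+1)\lambda^2e^{-2\eta\ell/25}=o(1).$$

By Theorem 7 and (1), each neutral frequency is at most $e^{-\eta\alpha t}$ at time $t$ with probability
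$$\varpi\ge\ell^{-o(1)}e^{-(1+O(\eta))K/c}.$$
By independence, the true process has such a frequency with probability at least $(1-o(1))(1-e^{-\eta\ell\varpi})$. That frequency decays geometrically until a 1 is sampled at its position, and the probability that this ever happens is at most $\lambda e^{-\eta\alpha t}/\alpha=o(1)$. Finally, $\eta\ell\varpi$ exceeds $\ell^{1-\varepsilon}e^{-(1+\varepsilon)K/c}$ by a factor tending to infinity. This proves the first assertion.

If $K/c\ge\ln\ell$, then $t=\lfloor(1-2\eta)T\rfloor$ for large $\ell$. While $\sum_iq_i\ge\eta\ell/6$, a trial vector is optimal with probability at most $e^{-\eta\ell/6}$. A union bound gives the second assertion. □

Combining the upper and lower bounds yields the main result. For a class $\mathcal C$ write $\operatorname{fail}(\mathcal C)=\sup_{f\in\mathcal C}\operatorname{fail}(f)$, and let
$$\alpha^*(c)=\frac{\pi^2}{8c}\cdot\frac{\mu h}{\ell\ln\ell}.$$

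**Corollary 1** *Assume (2), fix $\varepsilon\in(0,1)$, and take any row of the following table.*

| Parameters | Class $\mathcal C$ | $c$ | Hard function |
|---|---|---|---|
| $\lambda=2$ | $\mathcal L$ or $\mathcal M$ | $\frac12$ | BV |
| $\lambda=2$ | $\mathcal U$ | $\frac14+\frac12\ln2$ | LO |
| $\lambda/\mu\to\infty$, any $\alpha$ | $\mathcal L$, $\mathcal M$ or $\mathcal U$ | $a_\alpha$ | BV |
| $\alpha=1$, any $\mu<\lambda$ | $\mathcal U$ | $\ln2$ | LO |

*(a) If $\alpha\le(1-\varepsilon)\alpha^*(c)$, then*
$$\operatorname{fail}(\mathcal C)=\ell\,\exp\Bigl(-(1+o(1))\frac{\pi^2\mu h}{8c\,\alpha\ell}\Bigr)\to0 .$$
*With probability $1-o(1)$, the optimum of any given $f\in\mathcal C$ is sampled within $(1+o(1))\,c\ell/(\alpha h)$ generations, and the hard function needs $(1-o(1))\,c\ell/(\alpha h)$ generations.*

*(b) If $\alpha\ge(1+\varepsilon)\alpha^*(c)$, then $\operatorname{fail}(\mathcal C)\to1$.*

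*(c) For all parameters satisfying (2), whether or not they appear in the table, $\operatorname{fail}(\mathcal U)\to0$ if $\alpha\le(1-\varepsilon)\alpha^*(\ln2)$, and $\operatorname{fail}(\mathcal U)\to1$ if $\alpha\ge(1+\varepsilon)\alpha^*(a_\alpha)$. The ratio of these two critical values is less than $1.2$.*

**Proof:** We have $K/c=(\alpha^*(c)/\alpha)\ln\ell$. In each row the constants of Theorems 5 and 8 agree up to a factor $1+o(1)$. In the third row this holds because $h\to\infty$, and in the fourth because $a_1=\ln2$. The $\varepsilon$ in those theorems is arbitrary, so the claims on $\operatorname{fail}(\mathcal C)$ and the lower bound on the time follow.

For the upper bound on the time, fix $\varepsilon'>0$. By Theorem 5, with probability $1-o(1)$, at least $\varepsilon'T-1$ of the first $(1+2\varepsilon')T$ generations have $\mathsf P\{s=x^*\}>3/4$. The probability of missing the optimum in that many such generations tends to 0, since $T\to\infty$.

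Part (c) follows from case 1 of Theorem 5, the first pair in Theorem 8, and $(\ln2)/a_\alpha<0.694/0.582<1.2$. □

For $\lambda=2$ the critical learning rate is thus $\pi^2/(8\ell\ln\ell)$ for $\mathcal L$ and $\mathcal M$, and $\pi^2/((4+8\ln2)\,\ell\ln\ell)$ for $\mathcal U$.

The strictly improving correction in the definition of $\mathcal U$ is needed. The needle function, which is constant except at $x^*$, satisfies the other condition. Yet Shapiro [15] found that it requires an exponentially small learning rate.

## IV. Conclusions

Convergence with probability one fails for PBIL with a fixed learning rate. What holds in its place is a threshold law, valid for every function that is monotone in each bit and has a single local solution. The transition occurs when $\alpha$ is of order $\mu h/(\ell\ln\ell)$. For two trial vectors, for strong selection and for learning rate one, we determined its constant together with the failure exponent and the running time. Under strong selection a linear function is asymptotically as hard as any function in the class.

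The exact constant remains open when $\alpha<1$, $\lambda\ge3$ and $\lambda/\mu$ is bounded. There Corollary 1(c) confines the transition for $\mathcal U$ to a factor 1.2. For $\mathcal L$ and $\mathcal M$, outside the cases in the table, our bounds differ by a factor of at most $1.2\,(1+6/h)$.
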